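\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage{amssymb, amsmath, amsthm}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Path}{Path}
\DeclareMathOperator{\Var}{Var}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\I}{\mathbf{I}}

\title{\textbf{Semidefinite penalties: a limit of regularization \\ for correlated designs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
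\maketitle

\begin{abstract}
Best subset selection predicts a $k$-sparse linear model with a squared error of order $\sigma^2 k \log p$, whatever the correlations between the $p$ covariates. The trace Lasso and many later methods try to imitate it with a tractable convex penalty built from the design. We show that no penalty described by a semidefinite program of polynomial size can attain this rate on all designs. We give explicit designs, with $k$ a power of $p$, on which every such penalty has error at least $\sigma^2 k^{1.54}$. The penalty may depend on the design in any way, it may be tuned by an oracle, and no complexity assumption is needed. The reason is that these designs have superpolynomially many sparse combinations of columns with mutual correlations far below $1/k$. This also gives lower bounds for feature adaptation and for statistical queries with known covariance.
\end{abstract}

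\section{Introduction}

Sparsity makes it possible to learn a linear model from far fewer observations than covariates. For prediction, this needs no assumption on the design. If $k$ covariates out of $p$ are relevant, a search over all subsets has a squared error of order $\sigma^2 k \log p$, however correlated the covariates are~\cite{birge2001, raskutti2011}. In practice the search is replaced by a convex penalty, and correlations then matter: the Lasso~\cite{tibshirani1996} attains the same rate under conditions such as restricted eigenvalues~\cite{bickel2009}, but not in general.

Since the design is known, a natural remedy is to let the penalty depend on it. Grave, Obozinski and Bach~\cite{grave2011} asked for a regularizer that adapts to the design automatically. They took the rank of the selected covariates as the measure of complexity and relaxed it to a trace norm, which gave the trace Lasso $\|\X \Diag(\w)\|_*$. They also introduced the family $\|\mb P \Diag(\w)\|_*$ and asked how $\mb P$ should be chosen. Later proposals cluster the covariates~\cite{buhlmann2013}, precondition the $\ell_1$-norm~\cite{kelner2021}, or add new features to the design~\cite{kelner2023}.

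All of these penalties can be written as semidefinite programs. This leads to the question studied here: \emph{given unlimited time to examine the design, can one always find a penalty with a semidefinite description of polynomial size that predicts as well as subset selection?} Lower bounds for particular families do not settle it, because a design that defeats one family may be easy for another.

We answer the question in the negative. Our contributions are the following:

\begin{itemize}
\item We state in Section~\ref{sec:main} a lower bound $\sigma^2 k^{\gamma}$, for any $\gamma < \log_3 (2e) = 1.541\ldots$, which holds on the whole regularization path of all semidefinite penalties of polynomial size.
\item We construct the designs in Section~\ref{sec:design}. This is the main new ingredient: we obtain superpolynomially many $k$-sparse combinations of columns with mutual correlations at most $k^{-\gamma}$.
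\item We deduce in Section~\ref{sec:dict} lower bounds for the dictionaries of~\cite{kelner2023} and for statistical query algorithms.
\item We prove the lower bound for penalties in Section~\ref{sec:path}.
\end{itemize}

\paragraph{Notations.}
A vector is $k$-sparse if it has at most $k$ nonzero entries. We write $\|\cdot\|_2$ for the Euclidean norm of vectors and tensors, and $\|\cdot\|_*$, $\|\cdot\|_{op}$, $\|\cdot\|_F$ for the trace, operator and Frobenius norms of matrices. The cone of positive semidefinite $N \times N$ matrices is $\mathbb S_N^+$. The symbol $\otimes$ is the tensor (Kronecker) product, $\circ$ is the entrywise product, and $\mb G^{\circ j}$ is the $j$-th entrywise power of $\mb G$. The vector $\g$ is always standard Gaussian in $\R^n$.

\section{Definition and limits of semidefinite penalties}

We observe a fixed design $\X \in \R^{n \times p}$ and a response
\begin{equation*}
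\y = \X \w^* + \sigma \g,
\end{equation*}
where $\w^*$ is $k$-sparse. The prediction error of an estimate $\hat\w$ is $\|\X(\hat\w - \w^*)\|_2^2$, and $\hat \w$ is not required to be sparse. We are interested in estimators of the form
\begin{equation}
\label{eq:pls}
\hat\w \in \argmin_{\w} \ \frac12 \|\y - \X\w\|_2^2 + \lambda f(\w).
\end{equation}

\subsection{Related work}

The first group of lower bounds concerns specific families of penalties. Zhang, Wainwright and Jordan~\cite{zhang2017} constructed a design that defeats all coordinate-separable penalties. Kelner, Koehler, Meka and Rohatgi~\cite{kelner2021} proved lower bounds for preconditioned versions of the Lasso with random designs. The gaps in these papers are larger than ours, but neither family contains the trace Lasso or the Lasso with added features. Celentano and Montanari~\cite{celentano2022} treat general symmetric convex penalties, for independent Gaussian designs in the proportional regime.

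A second group relies on computational assumptions. The result of~\cite{zhang2014} applies to polynomial-time estimators whose output is sparse, and~\cite{gupte2024} gives reductions from lattice problems. The papers~\cite{buhai2024, kelner2024} give evidence that about $k^2$ observations are needed when the covariance is unknown. There, the hard task is to discover a sparse direction hidden in the covariance. In our setting the design is explicit and any computation on it is free.

The closest question to ours was raised in~\cite{kelner2023}. It asks how many features must be added to a known design so that every sparse combination of covariates is correlated with one of them. That paper gives upper bounds. We give a superpolynomial lower bound in Section~\ref{sec:dict}.

Finally, the trade-off between the size of a convex relaxation and its statistical risk was put forward by Chandrasekaran and Jordan~\cite{chandrasekaran2013}. Size lower bounds for arbitrary semidefinite programs are known for worst-case objectives~\cite{lee2015, kothari2026}. For random objectives, they are known for linear programs~\cite{browncohen2020, ghosh2026} and for products of small semidefinite cones~\cite{song2021}. We need a version for Gaussian objectives and general semidefinite programs. These papers do not supply it, so we include a proof, which builds on the pseudo-calibration method of~\cite{barak2016}.

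\subsection{The Lasso, the trace Lasso and semidefinite penalties}
\label{sec:main}

We use the usual notion of a semidefinite lift~\cite{gouveia2013}.

\begin{definition}
A set $K$ has size at most $N$ if $K = \pi(\mathbb S_N^+ \cap \mathcal L)$ for some affine subspace $\mathcal L$ and some affine map $\pi$. A penalty $f : \R^p \to \R \cup \{+\infty\}$ has size at most $N$ if each of its sublevel sets $\{f \le t\}$, $t \in \R$, has size at most $N$.
\end{definition}

The coefficients of $\mathcal L$ and $\pi$ are arbitrary real numbers. The Lasso, the elastic net~\cite{zou2005} and the group Lasso~\cite{yuan2006} have size $O(p)$. The Lasso with $r$ added features has size $O(p + r)$. For the trace norm, $\|\mb M\|_* \le t$ holds if and only if
\begin{equation*}
\begin{pmatrix} \mb A & \mb M \\ \mb M^\top & \mb B \end{pmatrix} \succeq 0 \quad \text{for some } \mb A, \mb B \text{ with } \tr \mb A + \tr \mb B = 2t.
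\end{equation*}
The trace Lasso therefore has size at most $n + p$. Sums, maxima and infimal convolutions of polynomially many such norms, composed with any linear maps, still have polynomial size.

We do not want to restrict the way $\lambda$ is chosen, so we consider all values at once.

\begin{definition}
The regularization path $\Path(f, \y)$ is the set of all $\hat\w$ with $f(\hat\w) < \infty$ that minimize $\|\y - \X\w\|_2$ over $\{\w : f(\w) \le f(\hat\w)\}$.
\end{definition}

It contains every solution of Eq.~(\ref{eq:pls}) for every $\lambda > 0$. It also contains the solutions of the constrained and square-root formulations. Our main result is the following, where
\begin{equation*}
\gamma_0 = \log_3 (2e) = 1.541\ldots
\end{equation*}

\begin{theorem}
\label{thm:main}
Let $1 < \gamma < \gamma_0$. There exists $c > 0$ with the following property. For all integers $s \ge 1/c$ and $L \ge 1$, set $k = 3^{sL}$ and $N = \lfloor k^{cs} \rfloor$. There is an explicit design $\X \in \R^{n \times p}$, with columns of unit norm and
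\begin{equation*}
n \le p \le k^{(\log s)/c},
\end{equation*}
such that, for every $\sigma > 0$ and every family $\mathcal P$ of at most $N$ penalties of size at most $N$, there is a $k$-sparse vector $\w^*$ with $\|\X\w^*\|_2^2 = n\sigma^2$ for which, with probability at least $1 - e^{-k}$,
\begin{equation*}
\|\X(\hat\w - \w^*)\|_2^2 \ge \sigma^2 k^{\gamma} \qquad \text{for all } f \in \mathcal P \text{ and all } \hat\w \in \Path(f, \y).
\end{equation*}
\end{theorem}

The proof is given in Section~\ref{sec:path}. To rule out penalties of size $p^C$, fix $s$ with $c^2 s / \log s \ge C + 1$ and let $L$ grow. Then $k$ is a fixed power of $p$, and subset selection has error $O(\sigma^2 k \log k)$. Every penalty of size $p^C$ thus misses the minimax rate by a power of $p$. Taking instead $L = 1$ and letting $s$ grow gives a single sequence of designs that defeats all penalties of size up to $p^{\Omega(\log p / (\log\log p)^2)}$.

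The family $\mathcal P$ is chosen after the design. Since the bound holds simultaneously over $\mathcal P$, it also covers cross-validation among polynomially many penalties, and even a choice made with knowledge of $\w^*$.

\subsection{A new family of designs}
\label{sec:design}

We look for many sparse combinations of columns that are almost orthogonal. In an orthonormal design, two combinations of $k$ columns with equal weights and one column in common have correlation $1/k$, and among more than $p$ combinations some must share a column. To go far below $1/k$ we use cancellations, so that each combination is almost orthogonal to all the columns it is made of.

\begin{definition}
For integers $m \ge s \ge 3$, let $\X_{s,m}$ be the design whose columns are the tensors
\begin{equation*}
\mb t^{\otimes s} / \|\mb t\|_2^s \in \R^{m^s}, \qquad \mb t \in \{-s, \dots, s\}^m \setminus \{\mb 0\}.
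\end{equation*}
For $L \ge 1$, let $\X_{s,m,L}$ be its $L$-th Kronecker power.
\end{definition}

The columns of $\X_{s,m,L}$ have unit norm, and its dimensions satisfy $n = m^{sL} \le p \le (2s+1)^{mL}$.

We now describe the sparse combinations. Given signs $\zeta_\alpha = \pm 1$ indexed by $\alpha \in \{1,2\}^s$, consider the polynomial
\begin{equation*}
F(\mb z) = \sum_{\alpha} \zeta_\alpha \prod_{j=1}^s z_{j,\alpha_j}, \qquad \mb z = (z_{j,i})_{j \le s,\, i \le 2} \in \mathbb C^{2s}.
\end{equation*}
We fix the signs so that
\begin{equation}
\label{eq:ksz}
|F(\mb z)|^2 \le \Gamma_s \left( \|\mb z\|_2^2 / s \right)^s \quad \text{for all } \mb z, \qquad \text{where } \Gamma_s = 80\, s \log (5s).
\end{equation}
Such signs exist by the classical Kahane--Salem--Zygmund argument~\cite{kahane1985}, which is recalled in appendix~\ref{app:packing}. For a matrix $\U \in \{-1, 1\}^{m \times 2s}$ with columns $\uu_{j,i}$, we define
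\begin{equation*}
\mb V(\U) = \sum_{\alpha} \zeta_\alpha \sum_{\nu} \uu_{\nu(1), \alpha_{\nu(1)}} \otimes \cdots \otimes \uu_{\nu(s), \alpha_{\nu(s)}},
\end{equation*}
where $\nu$ runs over the permutations of $\{1, \dots, s\}$.

\begin{proposition}
\label{prop:sparse}
The tensor $\mb V(\U)$ is a linear combination of at most $3^s$ columns of $\X_{s,m}$.
\end{proposition}
\begin{proof}
Inclusion-exclusion, as in Ryser's formula~\cite{ryser1963}, gives
\begin{equation*}
\mb V(\U) = \sum_\alpha \zeta_\alpha \sum_{J \subset \{1, \dots, s\}} (-1)^{s - |J|} \Big( \sum_{j \in J} \uu_{j, \alpha_j} \Big)^{\otimes s}.
\end{equation*}
The vector in parentheses belongs to $\{-s, \dots, s\}^m$. It depends only on $J$ and $(\alpha_j)_{j \in J}$, for which there are $3^s$ choices.
\end{proof}

A column is specified by about $m \log s$ bits, while $\U$ has $2sm$ bits, so there are far more matrices $\U$ than columns. The correlation between two of these tensors is controlled by a trace norm. We say that $\U$ is \emph{$\eta$-orthogonal} if the eigenvalues of $\U^\top \U / m$ lie in $[1 - \eta, 1 + \eta]$.

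\begin{proposition}
\label{prop:overlap}
Let $0 < \eta \le 1/10$, and let $\U$ and $\U'$ be $\eta$-orthogonal. We have
\begin{equation*}
\frac{|\langle \mb V(\U), \mb V(\U') \rangle|}{\|\mb V(\U)\|_2 \|\mb V(\U')\|_2} \le e \sqrt{s}\, \Gamma_s \, (2e)^{-s} \exp\left( 4 \eta s + \frac{\|\U^\top \U'\|_*}{\eta m} \right).
\end{equation*}
\end{proposition}
\begin{proof}
The tensor $\mb V(\U)$ is the image under $\U^{\otimes s}$ of a tensor with $s!\, 2^s$ entries equal to $\pm 1$ and all others zero. Hence
\begin{equation}
\label{eq:norm}
\|\mb V(\U)\|_2^2 \ge (1 - \eta)^s m^s s!\, 2^s \ge e^{-2\eta s} m^s s!\, 2^s,
\end{equation}
and the same holds for $\U'$.

Let $\mb A = \U^\top \U' / m$, with singular value decomposition $\mb A = \mb O_1 \Diag(\mb a) \mb O_2^\top$. Note that $a_i \le 1 + \eta$. Let $\mb A_{\alpha\alpha'}$ be the submatrix with rows $(j, \alpha_j)_{j \le s}$ and columns $(j, \alpha'_j)_{j \le s}$. Let $\mb z$ be a standard complex Gaussian vector in $\mathbb C^{2s}$, and set $\mb z^{(l)} = \mb O_l \Diag(\mb a)^{1/2} \mb z$ for $l = 1, 2$. The cross-covariance of $\mb z^{(1)}$ and $\mb z^{(2)}$ is $\mb A$. Expanding the inner product and then applying Wick's formula, we get
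\begin{equation*}
\frac{\langle \mb V(\U), \mb V(\U') \rangle}{m^s s!} = \sum_{\alpha, \alpha'} \zeta_\alpha \zeta_{\alpha'} \per (\mb A_{\alpha\alpha'}) = \E \Big[ F(\mb z^{(1)}) \overline{F(\mb z^{(2)})} \Big],
\end{equation*}
where $\per$ is the permanent. Both $\mb z^{(1)}$ and $\mb z^{(2)}$ have squared norm $Y = \sum_i a_i |z_i|^2$. By Eq.~(\ref{eq:ksz}), the right-hand side is at most $\Gamma_s s^{-s} \E Y^s$ in absolute value.

The $|z_i|^2$ are independent standard exponential variables. With $\theta = 1/(1 + 2\eta)$, we have $(1 - \theta a_i)^{-1} \le 1 + a_i / \eta$, and so
\begin{equation*}
\E Y^s \le s!\, \theta^{-s}\, \E e^{\theta Y} = s!\, \theta^{-s} \prod_i (1 - \theta a_i)^{-1} \le s! \exp \left( 2\eta s + \|\mb A\|_* / \eta \right).
\end{equation*}
We conclude with $s! / s^s \le e \sqrt s\, e^{-s}$ and Eq.~(\ref{eq:norm}).
\end{proof}

The factor $s!/s^s$ is the one familiar from inequalities for permanents~\cite{carlen2006}. When the trace norm is small, the correlation is about $(2e)^{-s}$ while the sparsity is $3^s$, which explains the exponent $\gamma_0$. The trace norm is small for almost all pairs, and we obtain the following.

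\begin{proposition}
\label{prop:packing}
Let $0 < \gamma < \gamma_0$. There exists $c_1 > 0$ such that the following holds for all $s \ge 1/c_1$, $m \ge s/c_1$ and $L \ge 1$, with $k = 3^{sL}$. There are $T \ge e^{c_1 s m L}$ unit vectors $\vv_a = \X_{s,m,L} \w_a$, where each $\w_a$ is $k$-sparse, such that
\begin{equation*}
|\langle \vv_a, \vv_b \rangle| \le k^{-\gamma} \qquad \text{for all } a \ne b.
\end{equation*}
\end{proposition}

The proof is a counting argument, given in appendix~\ref{app:packing}. Note that $T \ge p^{c_1 s / \log (2s+1)}$, and that this exponent grows without bound with $s$.

\subsection{Dictionaries and statistical queries}
\label{sec:dict}

Before turning to penalties, we give two direct consequences for random designs with known covariance $\mb \Sigma$. Following~\cite{kelner2023}, a \emph{$(k, \alpha)$-dictionary} is a set of vectors $\mb d$ with $\mb d^\top \mb\Sigma \mb d = 1$ such that every $k$-sparse $\w$ satisfies $|\mb d^\top \mb\Sigma \w| \ge \alpha (\w^\top \mb\Sigma \w)^{1/2}$ for some $\mb d$ in the set. For $\alpha = k^{-1/2}$, exhaustive enumeration gives one with $k \binom{p}{k}$ elements, and $p$ elements suffice when $\mb\Sigma = \I$. Question~2.2 of~\cite{kelner2023} asks how large dictionaries must be in general.

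A \emph{statistical query} of tolerance $\tau$ returns the mean of a chosen function $\phi(\mb x, y) \in [-1, 1]$ up to an error $\tau$. This is the accuracy provided by about $\tau^{-2}$ observations. We consider $\mb x \sim \mathcal N(\mb 0, \mb\Sigma)$ and an independent $\varepsilon \sim \mathcal N(0,1)$. The \emph{detection problem} is to distinguish $y = \varepsilon$ from $y = (\w^\top \mb x + \varepsilon)/\sqrt 2$, for an unknown $k$-sparse $\w$ with $\w^\top \mb\Sigma \w = 1$.

\begin{proposition}
Let $0 < \gamma < \gamma_0$. There exists $c > 0$ such that, for every large enough power $k$ of $3$, there are arbitrarily large $p$ and correlation matrices $\mb\Sigma \in \R^{p \times p}$ for which, with $q = p^{c \log k / \log\log k}$:
\begin{itemize}
\item every $(k, k^{-\gamma/2})$-dictionary has at least $q$ elements;
\item every deterministic algorithm that solves the detection problem with statistical queries of tolerance $k^{-\gamma/2}$ makes at least $q$ queries.
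\end{itemize}
\end{proposition}
\begin{proof}
Apply proposition~\ref{prop:packing} with an exponent $\gamma' \in (\gamma, \gamma_0)$, $L = 1$ and $m$ large. Set $\mb\Sigma = \X^\top \X$ and $\delta = k^{-\gamma'}$. For a suitable $c$ we have $\delta T \ge q$ and $\sqrt{2\delta} \le k^{-\gamma/2}$.

Suppose that a vector of norm at most one has inner product at least $\sqrt{2\delta}$ in absolute value with $r$ of the $\vv_a$. Summing these $\vv_a$ with suitable signs gives $r \sqrt{2\delta} \le (r + r^2 \delta)^{1/2}$, so $r \le 1/\delta$. Applied to the vectors $\X \mb d$, this proves the first claim.

The second claim follows by the standard argument of~\cite{feldman2017}. Let $\ell_a$ be the likelihood ratio of the model $\w_a$ with respect to the null model. By Mehler's formula, $\E_0 [\ell_a \ell_b] = \sum_{j \ge 0} (\langle \vv_a, \vv_b \rangle / 2)^j$. The functions $\ell_a - 1$ are thus unit vectors with mutual inner products at most $\delta$ in absolute value. Answering a query $\phi$ by $\E_0 \phi$ therefore excludes at most $1/\delta$ of the $T$ alternatives.
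\end{proof}

In particular, dictionaries of size $C(k)\, p^{O(1)}$ do not exist in general at correlation $k^{-1/2}$, or even at correlation $k^{-0.77}$.

\section{Lower bound on the regularization path}
\label{sec:path}

In this section, we show that a large set of almost orthogonal signals defeats all small penalties. The geometric reason is that a set of small size which contains these signals also contains points that are well aligned with the noise. For integers $N, d \ge 1$ and $\delta > 0$, we set
\begin{equation}
\label{eq:params}
T_0 = \lceil 10 N^4 \delta^{-d} \rceil, \qquad \Lambda = \frac{N^{-2/d}}{400 \sqrt{d \delta}}.
\end{equation}

\begin{proposition}
\label{prop:width}
Assume $\Lambda \ge 300$. Let $K \subset \R^n$ have size at most $N$ and contain vectors $\vv_1, \dots, \vv_{T_0}$ with $1/2 \le \|\vv_a\|_2^2 \le 1$ and $|\langle \vv_a, \vv_b \rangle| \le \delta$ for $a \ne b$. Then, with probability at least $1/2$, there exists $\uu \in K$ such that
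\begin{equation*}
\|\uu\|_2 \le 3 \qquad \text{and} \qquad \langle \g, \uu \rangle \ge \Lambda / 20.
\end{equation*}
\end{proposition}

The proof is in appendix~\ref{app:width}. It forms an affine combination of the $\vv_a$, with weights that are polynomials in $\g$ and may be negative, and shows that its lift remains positive semidefinite. The scale $\delta^{-1/2}$ is the one predicted by overlap criteria for low-degree polynomials~\cite{bandeira2022}.

\begin{proposition}
\label{prop:risk}
Assume $\Lambda \ge 300$, and let $\rho = \Lambda / 200$ and $M \ge \max(\sqrt n, 4\rho / \delta)$. Let $\vv_a = \X \w_a$, $a = 1, \dots, T$, be unit vectors with $|\langle \vv_a, \vv_b \rangle| \le \delta / 2$ for $a \neq b$, where $T > N T_0$. Let $\mathcal P$ be a family of at most $N$ penalties of size at most $N$. Then there is an index $a^*$ such that, for $\w^* = \sigma M \w_{a^*}$, with probability at least $1 - (N + 2) e^{-\rho^2/2}$,
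\begin{equation*}
\|\X(\hat\w - \w^*)\|_2 > \sigma \rho \qquad \text{for all } f \in \mathcal P \text{ and all } \hat\w \in \Path(f, \y).
\end{equation*}
\end{proposition}
\begin{proof}
By rescaling, we may assume $\sigma = 1$. For $f \in \mathcal P$ and $t \in \R$, the convex set $K_{f,t} = \{\X\w : f(\w) \le t\}$ has size at most $N$.

We first choose the signal. Let $H_{f,a}$ be the set of $t$ such that $K_{f,t}$ meets the closed ball of center $M\vv_a$ and radius $\rho$. These sets are closed under increasing $t$, so they are totally ordered by inclusion. Let $J_f$ consist of $T_0$ indices $a$ for which $H_{f,a}$ is largest. Since $T > N T_0$, some index $a^*$ belongs to no $J_f$.

Fix $f$ and $t \in H_{f,a^*}$, and let $M' = M + \rho$. For each $a \in J_f$, the set $K_{f,t}$ contains a point within $\rho$ of $M \vv_a$. After division by $M'$, these $T_0$ points have squared norms in $[1/2, 1]$, because $\rho / M \le \delta / 4$ and $\Lambda \ge 300$ forces $\delta \le 1/6$. Their mutual inner products are at most $\delta/2 + 2\rho/M' \le \delta$ in absolute value. By proposition~\ref{prop:width}, the function
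\begin{equation*}
\varphi_{f,t}(\g) = \sup \{ \langle \g, \uu \rangle : \uu \in K_{f,t} / M', \ \|\uu\|_2 \le 3 \}
\end{equation*}
is at least $10\rho$ with probability at least $1/2$. It is $3$-Lipschitz, so by Gaussian concentration it is at least $7\rho$ with probability at least $1 - e^{-\rho^2/2}$. These events increase with $t$, so the same probability bound holds for their intersection over $t \in H_{f,a^*}$. Hence, with probability at least $1 - (N+2) e^{-\rho^2/2}$,
\begin{equation}
\label{eq:event}
\varphi_{f,t}(\g) \ge 7\rho \ \text{ for all } f \in \mathcal P, \ t \in H_{f,a^*}, \qquad \langle \g, \vv_{a^*} \rangle \le \rho, \qquad \|\g\|_2 \le \sqrt n + \rho \le M'.
\end{equation}

Suppose that Eq.~(\ref{eq:event}) holds and that some $\hat\w \in \Path(f, \y)$ has an error $\mb e = \X\hat\w - M \vv_{a^*}$ with $\|\mb e\|_2 \le \rho$. Then $t = f(\hat\w)$ belongs to $H_{f,a^*}$, and $\X\hat\w$ is the projection of $\y$ on $K_{f,t}$. The point $\hat\uu = \X\hat\w / M'$ satisfies $\|\hat\uu\|_2 \le 1$ and $\langle \g, \hat\uu \rangle \le 2\rho$. The residual is $\g - \mb e$, so $\langle \g - \mb e, \uu - \hat\uu \rangle \le 0$ for all $\uu \in K_{f,t}/M'$. If moreover $\|\uu\|_2 \le 3$, then
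\begin{equation*}
\langle \g, \uu \rangle \le \langle \g, \hat\uu \rangle + \|\mb e\|_2 \|\uu - \hat\uu\|_2 \le 6\rho.
\end{equation*}
This contradicts $\varphi_{f,t}(\g) \ge 7\rho$.
\end{proof}

\subsection{Choice of the parameters}

We can now prove theorem~\ref{thm:main}. Fix $\gamma' \in (\gamma, \gamma_0)$ and let $\epsilon = (\gamma' - \gamma)/2$. Let $c_1$ be given by proposition~\ref{prop:packing} for the exponent $\gamma'$. We take
\begin{equation*}
m = \lceil s / c_1 \rceil, \qquad \X = \X_{s,m,L}, \qquad \delta = 2 k^{-\gamma'}, \qquad d = \lfloor s/4 \rfloor, \qquad M = \sqrt n.
\end{equation*}
We choose $c \le \epsilon / 20$ small enough. In particular $s \ge 1/c$ is as large as we need, uniformly in $L$.

The dimensions satisfy $n \le p \le (2s+1)^{mL} \le k^{(\log s)/c}$. The number of signals is $T \ge e^{s^2 L} \ge k^{0.9 s}$, while
\begin{equation*}
N T_0 \le 11 N^5 \delta^{-d} \le 11\, k^{(5c + 0.4) s} < T.
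\end{equation*}
Since $d \ge s/5$, we have $N^{4/d} \le k^{20c} \le k^{\epsilon}$. We also have $2d \cdot 80000^2 \le 3^{\epsilon s} \le k^{\epsilon}$. Therefore
\begin{equation*}
\rho^2 = \frac{N^{-4/d}\, k^{\gamma'}}{2d \cdot 80000^2} \ge k^{\gamma' - 2\epsilon} = k^{\gamma},
\end{equation*}
and in particular $\Lambda \ge 300$. Next, $4\rho/\delta \le \delta^{-3/2} \le k^3 \le \sqrt n$ as soon as $m \ge 3^6$. Proposition~\ref{prop:risk} thus applies. Its failure probability is at most $(N+2) \exp(-k^\gamma / 2) \le e^{-k}$, because $\log N \le (\log k)^2$ and $\gamma > 1$. This proves the theorem. \qed

\section{Conclusion}

We have shown that adapting a semidefinite penalty to the design cannot replace subset selection in general. On explicit designs, every penalty of polynomial size loses a polynomial factor over the minimax rate, however it is constructed and tuned. This includes the trace Lasso and all norms $\|\mb P \Diag(\w)\|_*$. Any guarantee that such penalties match subset selection must therefore make assumptions on the design or on the signal.

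Two limits of the result should be kept in mind. First, we do not claim that the exponent $\log_3(2e)$ is optimal. We do not know whether some design forces an error larger than every power of $k \log p$. Second, theorem~\ref{thm:main} allows the response to select a penalty from a large family, but it does not cover procedures that build a new penalty from the response, such as the adaptive Lasso. The statistical query bound suggests that the difficulty is not specific to convex methods.

\appendix
\newpage

\section{Gaussian objectives on sets of small size}
\label{app:width}

In this section, we prove proposition~\ref{prop:width}. As in pseudo-calibration~\cite{barak2016, browncohen2020}, the weights are truncated likelihood ratios. We write $T = T_0$, we let $\mb G$ be the Gram matrix of the $\vv_a$, and we set $\beta = 1/(3\delta)$. The assumption $\Lambda \ge 300$ implies $\beta \ge 2$.

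\subsection{Hermite polynomials}

Let $z_a = \langle \g, \vv_a \rangle$, and define polynomials $h_{a,j}(\g)$ of degree $j$ by
\begin{equation*}
\exp \left( \theta z_a - \theta^2 G_{aa} / 2 \right) = \sum_{j \ge 0} \theta^j h_{a,j}.
\end{equation*}
The left-hand side is the density of $\mathcal N(\theta \vv_a, \I)$ with respect to $\mathcal N(\mb 0, \I)$. With $h_{a,-1} = 0$, the generating function gives
\begin{equation}
\label{eq:hermite}
\E [h_{a,j} h_{b,l}] = \mb 1_{j = l}\, \frac{G_{ab}^j}{j!}, \qquad z_a h_{a,j} = (j+1) h_{a,j+1} + G_{aa} h_{a,j-1}.
\end{equation}
We also use the following consequence of the Hermite expansion: a polynomial map $P$ of degree at most $r$ satisfies $\E \|\nabla P(\g)\|_2^2 \le r\, \E \|P(\g)\|_2^2$. By iteration,
\begin{equation}
\label{eq:markov}
\E \|\nabla^j P(\g)\|_2^2 \le r^j\, \E \|P(\g)\|_2^2.
\end{equation}

\subsection{A stable majorant}

We first enlarge a matrix of small trace into one that behaves well under entrywise multiplication by $\mb G$.

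\begin{proposition}
\label{prop:majorant}
Let $\mb B \in \mathbb S_T^+$ with $\tr \mb B \le N^2$. There exist a set $\mathcal I$ of at least $T/2$ indices and a symmetric matrix $\Q$ indexed by $\mathcal I$ such that, with $\mb B$ and $\mb G$ restricted to $\mathcal I$,
\begin{equation}
\label{eq:majorant}
\Q \succeq \mb B, \qquad \tr (\Q^2 + \Q) \le 5 N^4, \qquad \beta^j\, \mb G^{\circ j} \circ \Q \preceq \Q + \I \quad \text{for } 1 \le j \le d.
\end{equation}
\end{proposition}
\begin{proof}
Let $\tau = 1 / (4\beta^d)$. Discard the indices with $B_{aa} > \tau$; there are at most $4 N^2 \beta^d$ of them. Define $\Psi_{aa} = 0$ and $\Psi_{ab} = \sum_{j=1}^d (\beta G_{ab})^j$ for $a \ne b$, so that $|\Psi_{ab}| \le 1/2$. Let $\Q$ minimize
\begin{equation*}
\sum_{a,b} (1 - \Psi_{ab}) Q_{ab}^2 + \tr \Q
\end{equation*}
over the compact set $\{\Q : \Q \succeq \mb B, \ Q_{aa} \le \tau \text{ for all } a\}$. Comparing with the feasible point $\mb B$ gives
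\begin{equation*}
\tfrac12 \|\Q\|_F^2 + \tr \Q \le \tfrac32 \|\mb B\|_F^2 + \tr \mb B \le \tfrac52 N^4.
\end{equation*}
So at most $10 N^4 \beta^d$ indices have $Q_{aa} = \tau$. Let $\mathcal I$ be the set of the other indices. In total we have removed at most $14 N^4 \beta^d \le T/2$ of them.

Adding to $\Q$ a small positive semidefinite matrix supported on $\mathcal I$ keeps it feasible. The gradient $2(\Q - \mb\Psi \circ \Q) + \I$ is therefore positive semidefinite on $\mathcal I$. Restricting all matrices to $\mathcal I$, we get
\begin{equation*}
\sum_{j=1}^d \beta^j\, \mb G^{\circ j} \circ \Q \preceq \mb\Psi \circ \Q + 2 \beta^d \tau \I \preceq \Q + \I.
\end{equation*}
Each term on the left is positive semidefinite by the Schur product theorem, which gives the result.
\end{proof}

\subsection{Perturbation analysis}

For $a \in \mathcal I$, we define the weight $D_a = \sum_{j=0}^d \Lambda^j h_{a,j}$.

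\begin{proposition}
\label{prop:positive}
With probability at least $0.99$, we have $\I + \Q^{1/2} \Diag(D_a)\, \Q^{1/2} \succ 0$.
\end{proposition}
\begin{proof}
Define random matrices and a formal power series by
\begin{equation*}
\mb F_0 = \I + \Q, \qquad \mb F_j = \Q^{1/2} \Diag(h_{a,j})\, \Q^{1/2} \ \ (j \ge 1), \qquad \mb F(\theta) = \sum_{j \ge 0} \theta^j \mb F_j.
\end{equation*}
Let $\sum_l \theta^l \mb R_l$ be the formal inverse of $\mb F(\theta)$. The entries of $\mb R_l$ are polynomials in $\g$ of degree at most $l$. We show that the $\mb R_l$ decay geometrically, and deduce that the truncation of $\mb F(\theta)$ is invertible for all $\theta \in [0, \Lambda]$. Set $\omega = \sqrt{2d/\beta}$.

\emph{Factorization.} Let $\mathcal H$ be the finite-dimensional space of polynomial maps $\R^n \to \R^{\mathcal I}$ of degree at most $2d$, with inner product $\E \langle P(\g), P'(\g) \rangle$. Let $\mathcal F_j$ be multiplication by $\mb F_j$ followed by orthogonal projection on $\mathcal H$, and let $\mathcal F = \sum_j \theta^j \mathcal F_j$. Define $\mathcal U = \sum_j \theta^j \mathcal U_j$ on $\mathcal H$ by
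\begin{equation*}
(\mathcal U P)_a (\g) = \big( \Q^{1/2} P(\g + \theta \vv_a) \big)_a.
\end{equation*}
Since $\sum_j \theta^j h_{a,j}$ is the density of the shift by $\theta \vv_a$, we have $\mathcal F = \I + \mathcal U^* \mathcal U$.

By Taylor's formula, $\mathcal U_0 = \Q^{1/2}$ and $\mathcal U_j = \mb W_j \nabla^j / j!$, where the row $a$ of $\mb W_j$ is the tensor product of $\vv_a^{\otimes j}$ with the row $a$ of $\Q^{1/2}$. Thus $\mb W_j \mb W_j^\top = \mb G^{\circ j} \circ \Q$. Let $\mb S = (\I + \Q)^{1/2}$, $\mathcal E_j = \mb S^{-1} \mathcal U_j$ and $\mathcal E = \sum_{j \ge 1} \theta^j \mathcal E_j$. Eqs.~(\ref{eq:markov}) and~(\ref{eq:majorant}) give
\begin{equation*}
\|\mathcal E_j\|_{op} \le \omega^j \qquad \text{for } 1 \le j \le d.
\end{equation*}
Since $\mathcal U = \Q^{1/2} + \mb S \mathcal E$ and $\mb S$ commutes with $\Q^{1/2}$, expanding both sides shows that
\begin{equation*}
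\mathcal F = (\mb S + \Q^{1/2} \mathcal E)^* (\mb S + \Q^{1/2} \mathcal E) + \mathcal E^* \mathcal E.
\end{equation*}

\emph{Decay of the inverse.} Let $\mathcal C = (\mb S + \Q^{1/2} \mathcal E)^{-1}$. As formal power series,
\begin{equation*}
\mathcal C = \sum_{i \ge 0} (- \mb S^{-1} \Q^{1/2} \mathcal E)^i\, \mb S^{-1}, \qquad \mathcal F^{-1} = \sum_{i \ge 0} (- \mathcal C \mathcal C^* \mathcal E^* \mathcal E)^i\, \mathcal C \mathcal C^*.
\end{equation*}
The matrices $\mb S^{-1}$ and $\mb S^{-1} \Q^{1/2}$ have operator norm at most one. Up to order $d$, the norms of the coefficients of $\mathcal E$ are bounded by the coefficients of the scalar series $\xi = \omega\theta / (1 - \omega\theta)$. Those of $\mathcal C$ are then bounded by the coefficients of $1/(1 - \xi)$, and those of $\mathcal F^{-1}$ by the coefficients of
\begin{equation*}
\frac{1}{(1 - \xi)^2 - \xi^2} = \frac{1 - \omega\theta}{1 - 3\omega\theta}.
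\end{equation*}
Hence, for $l \le d$, the coefficient of order $l$ of $\mathcal F^{-1}$ has norm at most $(3\omega)^l$.

This coefficient is the same expression in $\mathcal F_0^{-1}, \mathcal F_1, \dots, \mathcal F_l$ as $\mb R_l$ is in $\mb F_0^{-1}, \mb F_1, \dots, \mb F_l$. When it is applied to a polynomial of degree at most $d$, no intermediate degree exceeds $2d$, so the projections have no effect and it acts as multiplication by $\mb R_l$. We apply this to the columns of $\mb F_j$, for $1 \le j \le d$. By Eqs.~(\ref{eq:hermite}) and~(\ref{eq:majorant}),
\begin{equation*}
\E \|\mb F_j\|_F^2 = \frac{1}{j!} \tr \big( \Q\, (\mb G^{\circ j} \circ \Q) \big) \le 5 N^4 \beta^{-j},
\end{equation*}
and we obtain $\E \|\mb R_l \mb F_j\|_F \le \sqrt 5\, N^2 (3\omega)^{l + j}$ for $1 \le l, j \le d$.

\emph{Continuation.} We have
\begin{equation*}
\Big( \sum_{l \le d} \theta^l \mb R_l \Big) \Big( \sum_{j \le d} \theta^j \mb F_j \Big) = \I + \sum_{\substack{1 \le l, j \le d \\ l + j > d}} \theta^{l+j}\, \mb R_l \mb F_j.
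\end{equation*}
By Eq.~(\ref{eq:params}), $3 \omega \Lambda \le N^{-2/d} / 50$. The supremum over $\theta \in [0, \Lambda]$ of the norm of the last sum therefore has expectation at most $\sqrt 5\, d^2\, 50^{-d-1} \le 0.01$. With probability at least $0.99$ it is less than one. The symmetric matrix $\sum_{j \le d} \theta^j \mb F_j$ is then invertible on all of $[0, \Lambda]$. It is positive definite at $\theta = 0$, and so by continuity at $\theta = \Lambda$.
\end{proof}

\subsection{Construction of the point}

Write $K = \pi(\mathbb S_N^+ \cap \mathcal L)$, and choose $\mb Y_a \in \mathbb S_N^+ \cap \mathcal L$ with $\pi(\mb Y_a) = \vv_a$. The range of $\mb Y = \sum_a \mb Y_a$ contains the ranges of all the $\mb Y_a$, and we identify it with $\R^{N'}$, where $N' \le N$. On this space let $\mb Z_a = \mb Y^{-1/2} \mb Y_a \mb Y^{-1/2}$, so that $\sum_a \mb Z_a = \I$.

Let $\mb\Xi$ be the matrix whose row $a$ lists the entries of $\sqrt N\, \mb Z_a^{1/2}$. The matrix $\mb B = \mb\Xi \mb\Xi^\top$ has trace $N N' \le N^2$, and we apply proposition~\ref{prop:majorant} to it. Since $\Q \succeq \mb B$ on $\mathcal I$, the rows of $\mb\Xi$ indexed by $\mathcal I$ form a matrix $\mb\Xi_{\mathcal I} = \Q^{1/2} \mb\Theta$ with $\|\mb\Theta\|_{op} \le 1$. On the event of proposition~\ref{prop:positive}, we thus have
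\begin{equation*}
\mb\Xi_{\mathcal I}^\top \Diag(D_a)\, \mb\Xi_{\mathcal I} \succeq - \I.
\end{equation*}
Let $\mb x \in \R^{N'}$ be a unit vector and $(\mb e_i)$ the canonical basis. Evaluating this quadratic form at $\mb e_i \mb x^\top$ and summing over $i$ gives $N \sum_{a \in \mathcal I} D_a\, \mb x^\top \mb Z_a \mb x \ge -N'$. Setting $D_a = 0$ outside $\mathcal I$, we get $\sum_a (1 + D_a) \mb Z_a \succeq 0$, and hence $\sum_a (1 + D_a) \mb Y_a \succeq 0$. Let
\begin{equation*}
A = \frac1T \sum_a (1 + D_a), \qquad \mb b = \frac1T \sum_a (1 + D_a) \vv_a.
\end{equation*}
If $A > 0$, the matrix $\frac{1}{TA} \sum_a (1 + D_a) \mb Y_a$ is a positive semidefinite affine combination of points of $\mathcal L$. Its image $\uu = \mb b / A$ therefore belongs to $K$.

It remains to estimate $A$, $\mb b$ and $\langle \g, \mb b \rangle$. Let $\kappa = \Lambda^2 \delta \le 400^{-2}$. For $1 \le j \le d$ and $i \ge j$, we have
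\begin{equation*}
\frac{1}{T^2} \sum_{a,b} |G_{ab}|^i \le \delta^i + \frac1T \le 2 \delta^j.
\end{equation*}
With Eq.~(\ref{eq:hermite}), this gives
\begin{equation*}
\E A \in [3/2, 2], \qquad \Var A \le 4\kappa, \qquad \|\E \mb b\|_2 \le 2, \qquad \E \|\mb b - \E \mb b\|_2^2 \le 4\kappa.
\end{equation*}
The recurrence in Eq.~(\ref{eq:hermite}) gives
\begin{equation*}
\langle \g, \mb b \rangle = \frac1T \sum_a (1 + \mb 1_{a \in \mathcal I}) z_a + \frac1T \sum_{a \in \mathcal I} \sum_{j=1}^d (j+1) \Lambda^j h_{a,j+1} + \frac{\Lambda}{T} \sum_{a \in \mathcal I} G_{aa} \sum_{j=0}^{d-1} \Lambda^j h_{a,j}.
\end{equation*}
Its mean is $\frac{\Lambda}{T} \sum_{a \in \mathcal I} G_{aa} \ge \Lambda / 4$. The three terms have variances at most $4$, $8\kappa$ and $4\kappa\Lambda^2$. The standard deviation is thus at most $3 + \Lambda/200 \le \Lambda/50$.

By Chebyshev's inequality, with probability at least $0.95$,
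\begin{equation*}
1 \le A \le 5/2, \qquad \|\mb b\|_2 \le 3, \qquad \langle \g, \mb b \rangle \ge \Lambda / 8.
\end{equation*}
Together with the event of proposition~\ref{prop:positive}, this gives $\uu \in K$, $\|\uu\|_2 \le 3$ and $\langle \g, \uu \rangle \ge \Lambda / 20$. \qed

\section{Proof of proposition~\ref{prop:packing}}
\label{app:packing}

We first check that signs satisfying Eq.~(\ref{eq:ksz}) exist. The polynomial $F$ is multilinear in the $s$ blocks $\mb z_j = (z_{j,1}, z_{j,2}) \in \mathbb C^2$. For independent uniform signs and fixed unit blocks, Hoeffding's inequality applied to the real and imaginary parts gives $\mathbb P(|F| > t) \le 4 e^{-t^2/4}$. The unit sphere of $\mathbb C^2$ has a $1/(2s)$-net with at most $(5s)^4$ points. By a union bound, some choice of signs has $|F|^2 \le 20 s \log(5s)$ on the product of $s$ such nets. By multilinearity, the supremum of $|F|$ over unit blocks is at most twice its maximum on this product. Hence $|F(\mb z)|^2 \le \Gamma_s \prod_j \|\mb z_j\|_2^2$, and Eq.~(\ref{eq:ksz}) follows from the inequality between arithmetic and geometric means.

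\vspace{3mm}

Next, we construct many matrices $\U$. Since $\gamma < \gamma_0$, we can fix $\eta \in (0, 1/10]$ such that
\begin{equation}
\label{eq:eta}
(1 - \eta)(\log (2e) - 6\eta) \ge \gamma \log 3.
\end{equation}
We take $s$ and $m/s$ large enough in terms of $\eta$. For a uniform $\U \in \{-1,1\}^{m \times 2s}$, all singular values lie within $C\sqrt s$ of $\sqrt m$ with probability at least $1/2$, where $C$ is an absolute constant~\cite[Theorem 4.6.1]{vershynin2018}. So at least half of these matrices are $\eta$-orthogonal.

Fix an $\eta$-orthogonal $\U$. Let $\uu$ be uniform in $\{-1,1\}^m$ and let $\mb h$ be standard Gaussian in $\R^{2s}$. We have
\begin{equation*}
\E \exp \frac{\|\U^\top \uu\|_2^2}{8m} = \E \exp \frac{\langle \U \mb h, \uu \rangle}{2 \sqrt m} \le \E \exp \frac{\|\U \mb h\|_2^2}{8m} \le \E \exp \frac{\|\mb h\|_2^2}{4} = 2^s.
\end{equation*}
For a uniform $\U'$ and $\mb A = \U^\top \U' / m$, it follows that $\E \exp (m \|\mb A\|_F^2 / 8) \le 2^{2s^2}$. Since $\|\mb A\|_* \le \sqrt{2s}\, \|\mb A\|_F$, we get, for $m \ge 100 s / \eta^4$,
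\begin{equation*}
\mathbb P \left( \|\mb A\|_* > \eta^2 s \right) \le 2^{2s^2} e^{-\eta^4 s m / 16} \le \tfrac12 e^{-\eta^4 s m / 32}.
\end{equation*}
We can therefore select greedily $T_1 \ge e^{\eta^4 s m / 32}$ matrices that are $\eta$-orthogonal and satisfy $\|\U^\top \U'\|_* \le \eta^2 s m$ pairwise.

For large $s$ we have $e \sqrt s\, \Gamma_s \le e^{\eta s}$. By propositions~\ref{prop:sparse} and~\ref{prop:overlap}, the normalized tensors $\mb V(\U)$ then give unit vectors $\mb x_1, \dots, \mb x_{T_1}$, each a combination of at most $3^s$ columns of $\X_{s,m}$, with
\begin{equation*}
|\langle \mb x_i, \mb x_j \rangle| \le \delta_1 = (2e)^{-s} e^{6 \eta s} \qquad \text{for } i \ne j.
\end{equation*}

\vspace{3mm}

Finally, we pass to the Kronecker power. At most $2^L T_1^{(1-\eta)L}$ words of $\{1, \dots, T_1\}^L$ agree with a given word in $\eta L$ positions or more. We can thus select greedily
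\begin{equation*}
T \ge 2^{-L} T_1^{\eta L} \ge e^{c_1 s m L}
\end{equation*}
words such that any two agree in fewer than $\eta L$ positions, where $c_1 > 0$ depends only on $\eta$. To a word $(i_1, \dots, i_L)$ we associate the unit vector $\mb x_{i_1} \otimes \cdots \otimes \mb x_{i_L}$. It is a combination of at most $3^{sL} = k$ columns of $\X_{s,m,L}$. Two such vectors have inner product at most $\delta_1^{(1-\eta)L}$ in absolute value, and this is at most $k^{-\gamma}$ by Eq.~(\ref{eq:eta}). \qed

\end{document}
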